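# Energy Propagation in Scattering Convolution Networks Can Be Prescribed, but Not for Wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scattering network distributes the energy of its input over its layers. We ask which distributions occur. Führ and Getter showed that the energy remainder of wavelet scattering can dominate any given null-sequence. For wave packet filters, such as analytic curvelets and wave atoms, we prove that it can be prescribed exactly, provided that the decrements of the sequence exceed a suitable geometric sequence. For wavelets this is false. Their layer energies satisfy $A_N\lesssim A_{N-1}+\sqrt{A_{N-1}A_{N+1}}$ and a logarithmic companion inequality, uniformly in the signal and in $N\ge2$. For analytic wavelets, these two inequalities characterize the possible distributions at every fixed depth, up to constant factors. In particular, no layer beyond the first can output almost all of the energy. We show that a window of about $N^{1/3+\varepsilon}$ layers around depth $N$ can.

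**Keywords:** Scattering transform; energy propagation; lethargy theorem; Riesz products; wavelets; wave packets

**2020 Mathematics Subject Classification:** 42C15; 42C40; 41A25; 68T07

## 1. Introduction

### 1.1. Motivation and related work

Mallat's scattering transform [10] is a convolutional network with fixed filters and the modulus as its non-linearity. Of the energy $W_N(f)$ that reaches depth $N$, an amount $A_N(f)$ leaves as output, and the rest moves on. Every implementation stops at a finite depth, so these numbers determine how much of a signal its computed features retain.

Most known results are upper bounds. Decay of $W_N(f)$ is exponential on all of $L^2(\mathbb R^d)$ for Gabor-type filters [4]. It is exponential on Sobolev spaces for many wavelet and wave packet filters [5, 7, 14, 15]. Getter [6] recently proved that $W_N(f)\to0$ for every Parseval filter bank whose low-pass filter has nonzero integral. He also constructed a filter bank for which a Schwartz input decays subexponentially.

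Our starting point is the lower bound of Führ and Getter [5]. For wavelet filters and any positive nonincreasing null-sequence $(E_N)$, they construct signals with $W_N(f)\ge E_N$ for all $N$. In approximation theory, such a statement is the weak form of a lethargy theorem [13]. The strong form, due to Bernstein [2], says that every nonincreasing null-sequence is *equal* to the sequence of errors of best polynomial approximation of some continuous function. This suggests a question that we have not found in the literature:

*Which sequences are the energy remainders of a signal?*

### 1.2. Contributions

Theorem 2.6 is a Bernstein theorem for scattering. For wave packet filters, it solves $W_N(f)=E_N$ for all $N$ simultaneously, assuming only a geometric lower bound on $E_N-E_{N+1}$.

Theorem 3.4 shows that wavelets admit no such theorem. Under mild decay and smoothness assumptions, every signal satisfies, for $N\ge2$,
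$$A_N\le C\big(A_{N-1}+\sqrt{A_{N-1}A_{N+1}}\big),\qquad A_N\le CA_{N-1}\log\big(e+W_{N+1}/A_{N-1}\big).$$
Theorem 3.5 is the converse for analytic wavelets: up to factors depending on the depth, these are the only constraints.

We point out two further consequences of our analysis.

- Prescribability does not depend monotonically on the bandwidth of the filters. It fails for bounded bandwidth, holds in the intermediate range, and fails again when the bandwidth is proportional to the frequency. Corollary 4.2 gives an exact criterion for smooth isotropic filter banks.
- Wavelet energy can nevertheless be focused. Our basic building blocks spread their energy over about $\sqrt N$ layers near depth $N$. Theorem 3.7 reduces this to $N^{1/3+\varepsilon}$.

The constructions iterate the familiar observation that a second scattering layer detects amplitude modulation [1]; see [9] for related work on periodic signals. As in [5] and [11, Lemma 2.3], we superpose signals that are separated in frequency. Our logarithmic inequality is modelled on the level-one inequality for Boolean functions [12, Section 5.4], and its proof uses dyadic martingales in the manner of [3].

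### 1.3. Structure of the paper

Section 1.5 fixes the setting. Section 2 constructs signals with prescribed energy propagation. Section 3 proves the constraints for wavelet-like filters and examines their sharpness. Section 4 applies both to concrete filter banks.

### 1.4. Notation

We write $e_\xi(x)=e^{2\pi i\xi\cdot x}$ and $\widehat f(\xi)=\int f\,e_{-\xi}$. The *spectrum* of $f$ is $\operatorname{supp}\widehat f$, and $f$ is *bandlimited* if its spectrum is compact. Open balls are denoted by $B_R(\xi)$, and $h^-=\max(-h,0)$. The symbols $\operatorname{Bin}(k,p)$ and $\operatorname{Poi}(\mu)$ denote binomial and Poisson random variables. For a sequence $x$ and $0<\rho<1$, put $\|x\|_\rho=\sup_N\rho^{-N}|x_N|$.

We use the Azuma–Hoeffding inequality: real martingale differences with $|X_\ell|\le c_\ell$ satisfy $\mathbb E\exp(t\sum X_\ell)\le\exp(t^2\sum c_\ell^2/2)$.

### 1.5. A brief review of the windowed scattering transform

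Throughout, $\{\chi\}\cup\Psi\subset L^1(\mathbb R^d)\cap L^2(\mathbb R^d)$ is a countable family with
$$|\widehat\chi|^2+\sum_{\psi\in\Psi}|\widehat\psi|^2=1\quad\text{a.e.},\qquad|\widehat\chi(0)|=1.\tag{1.1}$$
By continuity of the partial sums, the sum in (1.1) is at most $1$ everywhere. In particular, $\int\psi=0$ for all $\psi\in\Psi$.

For a path $\mathbf p=(\psi_1,\dots,\psi_N)$, let $U[\mathbf p]f=|\cdots|f*\psi_1|\cdots*\psi_N|$. The empty path acts as the identity. The energy remainder and the layer energy are
$$W_N(f)=\sum_{\mathbf p\in\Psi^N}\|U[\mathbf p]f\|_2^2,\qquad A_N(f)=\sum_{\mathbf p\in\Psi^N}\|(U[\mathbf p]f)*\chi\|_2^2=W_N(f)-W_{N+1}(f).$$
It is convenient to set $W_{-1}=W_0$ and $A_N=0$ for $N<0$. We have
$$W_N(f)=\sum_{\psi\in\Psi}W_{N-1}(|f*\psi|)\qquad(N\ge1).\tag{1.2}$$
The propagators and the scattering transform are nonexpansive [10, Proposition 2.5]. Hence
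$$|W_N(f)^{1/2}-W_N(g)^{1/2}|\le\|f-g\|_2,\qquad\sum_N\big(A_N(f)^{1/2}-A_N(g)^{1/2}\big)^2\le\|f-g\|_2^2.\tag{1.3}$$

Statements about infinitely many layers at once will use the following condition. It follows from Assumption 3.1 of [5], by Lemma 3.3 there.

**Assumption (B).** There are $r>0$, $\alpha\in(0,1)$ and points $\nu_\psi\in\mathbb R^d$ such that $|\xi|\ge r$ and $|\xi-\nu_\psi|\le\alpha|\xi|$ for all $\psi\in\Psi$ and $\xi\in\operatorname{supp}\widehat\psi$.

Under (B), we have
$$(1-\alpha)|\xi|\le|\nu_\psi|\le(1+\alpha)|\xi|\qquad(\xi\in\operatorname{supp}\widehat\psi).\tag{1.4}$$
We also recall the exponential bound for $f\in H^1$; compare [5] and [7, Lemma 6.10]. Applying $|\nabla|h||\le|\nabla h|$ to $h=e_{-\nu_\psi}(f*\psi)$ gives $\sum_\psi\|\nabla|f*\psi|\|_2^2\le\alpha^2\|\nabla f\|_2^2$. Since $W_1(f)\le(2\pi r)^{-2}\|\nabla f\|_2^2$, iteration yields
$$W_N(f)\le(2\pi r)^{-2}\alpha^{2N-2}\|\nabla f\|_2^2\qquad(N\ge1).\tag{1.5}$$

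## 2. Prescribed Scattering Propagation

We first describe the mechanism. Let $g\ge0$, and consider $(1+\cos(2\pi\xi\cdot x))g(x)$ for very large $|\xi|$. A wide filter near $\xi$ or $-\xi$, followed by the modulus, returns almost a multiple of $g$. So one third of the energy behaves like that of $g$, but one layer later. The product is again nonnegative, and repeating the step produces binomial distributions in depth. If the filters separate many frequencies of comparable size, we can replace $1+\cos$ by a multiplier that delays almost all of the energy.

The next assumption expresses that the filters become wide.

**Assumption (F).** For every $\eta\in\mathbb R^d$, we have $\sum_{\psi\in\Psi}|\widehat\psi(\xi+\eta)-\widehat\psi(\xi)|^2\to0$ as $|\xi|\to\infty$.

**Definition 2.1.** A finite set $\Lambda\subset\mathbb R^d\setminus\{0\}$ is *resolved* if there are numbers $t_m\to\infty$ such that, for each $m\in\mathbb N$, no $\operatorname{supp}\widehat\psi$ meets two of the balls $B_m(t_m\nu)$, $\nu\in\Lambda$.

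**Definition 2.2.** A number $p\in(0,1)$ is *available* if there is a nonnegative trigonometric polynomial $P=c_0+\sum_{\nu\in\Lambda}c_\nu e_\nu$ with $\Lambda$ resolved, $c_0^2=1-p$ and $\sum_{\nu\in\Lambda}|c_\nu|^2=p$.

Singletons are always resolved. If $p$ is available, then so is every smaller positive number: add a positive constant to $P$ and renormalize.

**Lemma 2.3.** *Assume (F), and let $\Lambda$ be resolved along $(t_m)$. For $u,g\in L^2(\mathbb R^d)$ and $c_\nu\in\mathbb C$, set*
$$f_m=u+g\sum_{\nu\in\Lambda}c_\nu e_{t_m\nu},\qquad\kappa=\sum_{\nu\in\Lambda}|c_\nu|^2.$$
*Then, for every $N\ge0$,*
$$W_N(f_m)\longrightarrow W_N(u)+\kappa W_{N-1}(|g|).\tag{2.1}$$
*If (B) holds and $u,g$ are bandlimited, the convergence holds in $\|\cdot\|_\rho$ for every $\rho\in(\alpha^2,1)$.*

*Proof.* The case $N=0$ follows from the Riemann–Lebesgue lemma. By (F) and dominated convergence, as $|\xi|\to\infty$,
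$$\sum_\psi\|(e_\xi g)*\psi-\widehat\psi(\xi)e_\xi g\|_2^2=\int|\widehat g(\eta)|^2\sum_\psi|\widehat\psi(\xi+\eta)-\widehat\psi(\xi)|^2\,d\eta\longrightarrow0.\tag{2.2}$$
Also $\|(e_\xi g)*\chi\|_2\to0$. Using these facts for any nonzero $g$, together with (1.1), shows that $\sum_\psi|\widehat\psi(\xi)|^2\to1$.

For each $\psi$, at most one of the numbers $\widehat\psi(t_m\nu)$ is nonzero. Therefore
$$\Big|g\sum_\nu c_\nu\widehat\psi(t_m\nu)e_{t_m\nu}\Big|=\gamma_{m,\psi}|g|,\qquad\gamma_{m,\psi}^2:=\sum_\nu|c_\nu|^2|\widehat\psi(t_m\nu)|^2.$$
Here $\sum_\psi\gamma_{m,\psi}^2\to\kappa$, while $\gamma_{m,\psi}\to0$ for each fixed $\psi$.

Given $\varepsilon>0$, choose a finite set $\Phi\subset\Psi$ with $\sum_{\psi\notin\Phi}\|u*\psi\|_2^2<\varepsilon^2$. Consider the family equal to $|u*\psi|$ for $\psi\in\Phi$ and to $\gamma_{m,\psi}|g|$ otherwise. By (2.2), its distance from $(|f_m*\psi|)_\psi$ in $\ell^2(\Psi;L^2)$ is at most $\varepsilon+o(1)$. By (1.2) and (1.3), for $N\ge1$, the number $W_N(f_m)^{1/2}$ is thus within $\varepsilon+o(1)$ of
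$$\Big(\sum_{\psi\in\Phi}W_{N-1}(|u*\psi|)+\kappa W_{N-1}(|g|)\Big)^{1/2}.$$
The sum over $\Phi$ is within $\varepsilon^2$ of $W_N(u)$. This proves (2.1).

Now assume (B), and let the spectra of $u$ and $g$ lie in $B_R(0)$. By (1.4) and Definition 2.1, for large $m$ each $\operatorname{supp}\widehat\psi$ meets at most one of the balls $B_R(0)$ and $B_R(t_m\nu)$. Demodulating at the centre of that ball gives $\|\nabla|f_m*\psi|\|_2\le2\pi R\|f_m*\psi\|_2$. Hence (1.2) and (1.5) give $W_N(f_m)\le C\alpha^{2N}$, with $C$ independent of $N$ and of large $m$. Together with (2.1), this implies convergence in $\|\cdot\|_\rho$. ∎

**Lemma 2.4.** *Assume (F). Let $p$ be available and $k\in\mathbb N_0$. There are nonnegative bandlimited $g_m\in L^2(\mathbb R^d)$ with*
$$W_N(g_m)\longrightarrow\mathbb P(\operatorname{Bin}(k,p)\ge N)\qquad(N\ge0).$$
*Under (B), the convergence can be arranged in $\|\cdot\|_\rho$, for any given $\rho\in(\alpha^2,1)$.*

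*Proof.* For $k=0$, take $g_m=m^{-d/2}g(\cdot/m)$, where $g\ge0$ is bandlimited and has norm one. Then $W_1(g_m)\to0$ because $|\widehat\chi(0)|=1$. Under (B), it vanishes for large $m$.

For the induction step, let $g\ge0$ be bandlimited and let $P$ be as in Definition 2.2. The signals $P(t_m\,\cdot)g$ are nonnegative and bandlimited. By Lemma 2.3, their remainders converge to $(1-p)W_N(g)+pW_{N-1}(g)$. This is the recursion for binomial tails, and it is continuous in both topologies. A diagonal choice completes the proof. ∎

Under (B), infinitely many such blocks can be superposed without interaction.

**Lemma 2.5.** *Assume (F) and (B). Let $\rho\in(\alpha^2,1)$, let $\varepsilon>0$, and let $u\in L^2(\mathbb R^d)$ be bandlimited. For $n\in\mathbb N$, let $p_n$ be available and $k_n\in\mathbb N_0$. There are pairwise orthogonal bandlimited signals $f_n$ with*
$$|A_N(f_n)-\mathbb P(1+\operatorname{Bin}(k_n,p_n)=N)|\le\varepsilon\rho^N\qquad(N\ge0),\tag{2.3}$$
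*such that, for every nonnegative $s\in\ell^1(\mathbb N)$ and every $N\ge1$,*
$$W_N\Big(u+\sum_n\sqrt{s_n}f_n\Big)=W_N(u)+\sum_ns_nW_N(f_n).\tag{2.4}$$

*Proof.* Put $f_n=e_{\xi_n}g_n$, where $g_n$ is a sufficiently accurate signal from Lemma 2.4. Lemma 2.3, applied to a singleton, gives (2.3) for suitable $\xi_n$ of arbitrarily large norm. By (1.4), we can choose the $\xi_n$ successively so that the spectra of $u,f_1,f_2,\dots$ are disjoint and no $\operatorname{supp}\widehat\psi$ meets two of them.

By (1.5) and (2.3),
$$\|f_n\|_2^2=\sum_NA_N(f_n)\le1+\varepsilon/(1-\rho),\tag{2.5}$$
so the series converges. Each filter annihilates all summands except at most one. Thus (2.4) follows from (1.2). ∎

We can now remove the approximation errors by adjusting the weights.

**Theorem 2.6.** *Assume (F) and (B), and suppose that every $p\in(0,1)$ is available. Let $(E_N)_{N\in\mathbb N}$ be a null-sequence such that, for some $c>0$ and $\rho\in(\alpha^2,1)$,*
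$$E_N-E_{N+1}\ge c\rho^N\qquad(N\in\mathbb N).\tag{2.6}$$

a) *There is $f\in L^2(\mathbb R^d)$ with $W_N(f)=E_N$ for all $N\in\mathbb N$.*

b) *The signals with $W_N(f)=E_N$ for all sufficiently large $N$ are dense in $L^2(\mathbb R^d)$.*

*Proof.* Let $u$ be bandlimited, and let $x\in\ell^1(\mathbb N)$ satisfy $x_N\ge c'\rho^N$ for some $c'>0$. We construct $v$ with
$$\|v\|_2^2\le3\|x\|_1,\qquad W_N(u+v)=W_N(u)+\sum_{k\ge N}x_k\quad(N\ge1).\tag{2.7}$$

Choose $\varepsilon>0$ with $\varepsilon\le(1-\rho)/2$ and $2\varepsilon\|x\|_1<c'$. Apply Lemma 2.5 with tolerance $\varepsilon/2$, with $k_n=n-1$, and with each $p_n$ sufficiently close to $1$. We obtain
$$A_N(f_n)=\delta_{Nn}+R_{Nn},\qquad|R_{Nn}|\le\varepsilon\rho^N.$$
The matrix $R=(R_{Nn})_{N,n\ge1}$ has norm at most $1/2$ on real $\ell^1(\mathbb N)$. Thus $s=(I+R)^{-1}x$ satisfies $\|s\|_1\le2\|x\|_1$. Moreover,
$$s_N=x_N-(Rs)_N\ge(c'-2\varepsilon\|x\|_1)\rho^N>0.$$
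Set $v=\sum_n\sqrt{s_n}f_n$. The norm bound in (2.7) follows from (2.5). The identity follows from (2.4), since $W_N(f_n)=\sum_{k\ge N}A_k(f_n)$ and $\sum_ns_nA_k(f_n)=x_k$.

For a), take $u=0$ and $x_N=E_N-E_{N+1}$.

For b), fix a bandlimited $u$ and $\delta>0$. By (1.5), there is $N_0$ such that $E_{N_0}<\delta$ and
$$x_N:=E_N-E_{N+1}-A_N(u)\ge\tfrac c2\rho^N\qquad(N\ge N_0).$$
Put $x_N=\delta/N_0$ for $N<N_0$. Then (2.7) gives $\|v\|_2^2\le6\delta$ and $W_N(u+v)=E_N$ for $N\ge N_0$. Since bandlimited signals are dense, b) follows. ∎

The hypothesis on $p$ follows from either radial or angular resolution.

**Proposition 2.7.** *Every $p\in(0,1)$ is available if one of the following holds.*

(i) *We have $\liminf_{t\to\infty}D(t)/t=0$, where $D(t)$ is the supremum of the diameters of those sets $\operatorname{supp}\widehat\psi$ that meet $B_t(0)$.*

(ii) *We have $d\ge2$, and the diameter of $\{\xi/|\xi|:\xi\in\operatorname{supp}\widehat\psi,\ |\xi|\ge t\}$ tends to zero as $t\to\infty$, uniformly in $\psi$.*

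*Proof.* Consider the Riesz product $P(x)=\prod_{k=1}^n(1+\cos(2\pi\xi_k\cdot x))$. For almost every choice of the $\xi_k$, its frequencies $\sum_k\epsilon_k\xi_k$, $\epsilon\in\{-1,0,1\}^n$, are distinct. If $d\ge2$, the nonzero frequencies also have distinct directions for almost every choice. Indeed, two nonzero vectors $\epsilon,\epsilon'$ are linearly independent unless $\epsilon'=\pm\epsilon$.

The constant coefficient of $P$ is $1$, and the squares of all coefficients sum to $(3/2)^n$. So $1-(2/3)^n$ is available once the set $\Lambda$ of nonzero frequencies is resolved.

In case (i), rescale so that $\Lambda\subset B_{1/2}(0)$, and let $\delta$ be its minimal separation. Given $m$, there are arbitrarily large $t>2m$ with $D(t)<\delta t-2m$. Any such $t$ can serve as $t_m$.

In case (ii), the balls $B_m(t\nu)$ move to infinity as $t\to\infty$, and their angular separations have positive limits. Hence every sufficiently large $t$ can serve as $t_m$. ∎

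## 3. Constraints on Scattering Propagation

In this section the number of filters per octave is bounded. The filters need not be bandlimited, and until Theorem 3.5 they need not be analytic.

**Assumption (W).** We have $|\chi(x)|\le C(1+|x|)^{-d-1}$ and $\Psi=\{\psi_j:j\in\mathbb N\}\subset W^{1,1}(\mathbb R^d)$. There are $Q\in\mathbb N$ and scales $0<\lambda_1\le\lambda_2\le\cdots$ with $\lambda_{j+Q}\ge2\lambda_j$ and
$$\sup_j\int\big(|\psi_j(x)|+\lambda_j^{-1}|\nabla\psi_j(x)|\big)(1+\lambda_j|x|)^{d+2}\,dx<\infty.$$

Assumption (W) implies (F). Indeed, $|\widehat\psi_j(\xi+\eta)-\widehat\psi_j(\xi)|\le C|\eta|/\lambda_j$, and each of these differences tends to zero as $|\xi|\to\infty$.

Through Theorem 3.4, constants depend only on the filter bank. We first replace $\chi$ by the positive window $w(x)=c_d(1+|x|)^{-d-1}$, normalized by $\int w=1$. It satisfies
$$w(x+y)\le(1+|y|)^{d+1}w(x),\qquad|\nabla w|\le(d+1)w.\tag{3.1}$$
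The following comparison uses a nonnegative bandlimited kernel, as in [5] and [6, Lemma 2.1].

**Lemma 3.1.** *Under (W), all nonnegative $g\in L^2(\mathbb R^d)$ satisfy $C^{-1}\|g*w\|_2\le\|g*\chi\|_2\le C\|g*w\|_2$.*

*Proof.* The upper bound follows from $|\chi|\le Cw$. Choose a Schwartz function $\vartheta\ge0$ of integral one whose spectrum lies in $\{|\widehat\chi|\ge1/2\}$. By (3.1), $w\le C\,\vartheta*w$. Therefore $\|g*w\|_2\le C\|g*\vartheta\|_2\le2C\|g*\chi\|_2$. ∎

Both constraints hold locally, at each node of the network. Fix a nonzero $h\ge0$ in $L^2(\mathbb R^d)$, and define, for $j,k\ge1$,
$$a_0=\int hw,\qquad a_j=\int|h*\psi_j|\,w,\qquad a_{jk}=\int\big||h*\psi_j|*\psi_k\big|\,w.$$

**Lemma 3.2.** *Under (W),*
$$\sum_{j\ge1}a_j^2\le Ca_0^2+\sqrt2\,a_0\Big(\sum_{j,k}a_{jk}^2\Big)^{1/2}.$$

*Proof.* Choose unimodular measurable functions $s_j$ with $s_j\cdot(h*\psi_j)=|h*\psi_j|$, and set
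$$z_j(x)=\frac1{w(x)}\int\psi_j(y)\,(s_jw)(x+y)\,dy.$$
Fubini's theorem gives
$$\int gz_jw=\int(g*\psi_j)s_jw\qquad(g\in L^2).\tag{3.2}$$
By (W) and (3.1), with the derivative placed on $\psi_j$, we have $|z_j|\le C$ and $|\nabla z_j|\le C\lambda_j$.

Fix $J$, and put $Z=\sum_{j=1}^Ja_jz_j$ and $\sigma^2=\sum_{j=1}^Ja_j^2$. By (3.2), $\int hZw=\sigma^2$. Since $h\ge0$, the Cauchy–Schwarz inequality gives
$$\sigma^4\le a_0\int h|Z|^2w.\tag{3.3}$$

We expand the square. The diagonal terms satisfy $\int h|z_j|^2w\le Ca_0$. For $k<j$, apply (3.2) to $g=h\overline{z_k}$ and move $\overline{z_k}$ outside the convolution:
$$\int h\overline{z_k}z_jw=\int\overline{z_k}\,|h*\psi_j|\,w+r_{jk}.$$
The Lipschitz bound for $z_k$, together with (3.1) and (W), yields
$$|r_{jk}|\le C\lambda_k\iint h(x-y)\,|y|\,|\psi_j(y)|\,w(x)\,dy\,dx\le C\frac{\lambda_k}{\lambda_j}a_0.$$
The main term is the complex conjugate of $\int|h*\psi_j|z_kw$. A second application of (3.2) bounds its modulus by $a_{jk}$. Consequently,
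$$\int h|Z|^2w\le Ca_0\sum_{k\le j\le J}\frac{\lambda_k}{\lambda_j}a_ja_k+2\sum_{k<j\le J}a_ja_ka_{jk}\le Ca_0\sigma^2+\sqrt2\,\sigma^2\Big(\sum_{j,k}a_{jk}^2\Big)^{1/2}.$$
Here we used $\lambda_k/\lambda_j\le2^{1-(j-k)/Q}$ and $\sum_{k<j\le J}a_j^2a_k^2\le\sigma^4/2$. Insert this into (3.3), divide by $\sigma^2$ if it is nonzero, and let $J\to\infty$. ∎

**Lemma 3.3.** *Under (W), with $\tau=(\int h^2w)^{1/2}$,*
$$\sum_{j\ge1}a_j^2\le Ca_0^2\log(e\tau^2/a_0^2).$$

*Proof.* We keep the preceding notation and show that $\operatorname{Re}Z$ is subgaussian. Put
$$y_j(x)=\int\psi_j(y)s_j(x+y)\,dy,\qquad Y=\operatorname{Re}\sum_{j=1}^Ja_jy_j.$$
By (3.1), $|w(x+y)-w(x)|\le C|y|(1+|y|)^{d+1}w(x)$. Hence $|z_j-y_j|\le C/\lambda_j$ and $|\operatorname{Re}Z-Y|\le C\sigma$.

Let $\mathbb E_\ell$ denote averaging over dyadic cubes of side $2^{-\ell}$. Translating such a cube by $y$ changes the average of $s_j$ by at most $C2^\ell|y|$. Since $\int\psi_j=0$, this gives $|\mathbb E_\ell y_j|\le C2^\ell/\lambda_j$. Since $|\nabla y_j|\le C\lambda_j$, we also have $|y_j-\mathbb E_\ell y_j|\le C\lambda_j2^{-\ell}$. Therefore $|\mathbb E_0Y|\le C\sigma$, and
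$$\|(\mathbb E_\ell-\mathbb E_{\ell-1})Y\|_\infty\le C\sum_{j=1}^Ja_j\min\{2^\ell/\lambda_j,\ \lambda_j/2^\ell\}\qquad(\ell\ge1).$$
The kernel on the right has bounded row and column sums. By Schur's test, the squares of these norms sum to at most $C\sigma^2$.

Apply the Azuma–Hoeffding inequality on each dyadic unit cube. The suprema of $w$ over these cubes are summable, so there is a constant $C_1\ge1$ with
$$\Big(\int e^{2t\operatorname{Re}Z}w\Big)^{1/2}\le C_1e^{C_1t^2\sigma^2}\qquad(t\ge0).$$
Jensen's inequality for the probability density $hw/a_0$, followed by Cauchy–Schwarz, gives
$$e^{t\sigma^2/a_0}\le\frac1{a_0}\int e^{t\operatorname{Re}Z}hw\le C_1\frac\tau{a_0}e^{C_1t^2\sigma^2}.$$
Taking $t=(2C_1a_0)^{-1}$ yields $\sigma^2\le4C_1a_0^2\log(C_1\tau/a_0)$. Since $\tau\ge a_0$, letting $J\to\infty$ proves the lemma. ∎

**Theorem 3.4.** *Assume (W). There is $C>0$ such that, for all $f\in L^2(\mathbb R^d)$ and $N\ge2$,*
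$$A_N(f)\le C\Big(A_{N-1}(f)+\sqrt{A_{N-1}(f)A_{N+1}(f)}\Big),\tag{3.4}$$
$$A_N(f)\le CA_{N-1}(f)\log\Big(e+\frac{W_{N+1}(f)}{A_{N-1}(f)}\Big).\tag{3.5}$$
*The right-hand side of (3.5) is read as zero if $A_{N-1}(f)=0$. For $f\ge0$, both inequalities also hold with $N=1$.*

*Proof.* All signals $U[\mathbf p]f$ with $\mathbf p\in\Psi^{N-1}$ are nonnegative. If $A_{N-1}(f)=0$, they vanish by Lemma 3.1, and there is nothing to prove.

Otherwise, define $\widetilde A_n$ like $A_n(f)$, with $w$ in place of $\chi$. Apply Lemmas 3.2 and 3.3 to $h=(U[\mathbf p]f)(x+\cdot)$, integrate in $x$, and sum over the paths with $U[\mathbf p]f\ne0$. The inequalities of Cauchy–Schwarz and Jensen, respectively, give
$$\widetilde A_N\le C\widetilde A_{N-1}+\big(2\widetilde A_{N-1}\widetilde A_{N+1}\big)^{1/2},\qquad\widetilde A_N\le C\widetilde A_{N-1}\log\big(eW_{N-1}/\widetilde A_{N-1}\big).$$
By Lemma 3.1, we can drop the tildes at the cost of constant factors. This proves (3.4).

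With $q=A_N/A_{N-1}$ and $s=W_{N+1}/A_{N-1}$, the second inequality becomes
$$q\le C\log(e(1+q+s))\le C\big(1+\log(1+q)+\log(1+s)\big).$$
Since $C\log(1+q)\le q/2+C'$, we obtain (3.5). ∎

For the converse, we assume that some pair $\{\nu,-\nu\}$ is resolved. This is a weak form of analyticity. The polynomial $1+\cos(2\pi\nu\cdot x)$ then shows that every $p\le1/3$ is available.

**Theorem 3.5.** *Assume (F), and suppose that some pair $\{\nu,-\nu\}$ is resolved. For $N\ge2$ and $K\ge1$, there is $M=M(N,K)$ with the following property. If $x_1,\dots,x_N,y>0$ satisfy*
$$x_n\le K\big(x_{n-1}+\sqrt{x_{n-1}x_{n+1}}\big)\quad(2\le n<N),\qquad x_N\le Kx_{N-1}\log(e+y/x_{N-1}),\tag{3.6}$$
*then there is $f\in L^2(\mathbb R^d)$ such that all the ratios $A_n(f)/x_n$, $1\le n\le N$, and $W_{N+1}(f)/y$ lie in $[M^{-1},M]$.*

*Proof.* Implicit constants depend only on $N$ and $K$. Let $\mathcal C$ be the closure of the set of vectors $(A_1(f),\dots,A_N(f),W_{N+1}(f))$. For a random variable $X$ with values in $\mathbb N_0$, put
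$$\pi(X)=\big(\mathbb P(X=0),\dots,\mathbb P(X=N-1),\mathbb P(X\ge N)\big).$$
Lemma 2.4 and repeated use of Lemma 2.3 with a singleton show that $\mathcal C$ contains all finite nonnegative combinations of the vectors $\pi(\operatorname{Bin}(k,p))$ with $p\le1/3$. Passing to limits, we may include the vectors $\pi(\operatorname{Poi}(\mu))$.

For each coordinate, we find a multiple of one of these vectors that is $\lesssim(x_1,\dots,x_N,y)$ in all coordinates and comparable to it in the chosen one. The sum of these $N+1$ vectors lies in $\mathcal C$, and a signal approximating it proves the theorem.

For the first coordinate, use $x_1\pi(0)$. For the last, use $y\pi(\operatorname{Poi}(\mu))$ with $\mu$ sufficiently large.

It remains to treat the coordinates $2\le m\le N$. Put $q_n=x_n/x_{n-1}$. For $2\le n<N$, (3.6) gives
$$q_n\le K+K\sqrt{q_nq_{n+1}}\le K+\tfrac12q_n+\tfrac12K^2q_{n+1}.$$
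Hence $1+q_n\le3K^2(1+q_{n+1})$. With $L=(3K^2)^N$, we obtain
$$1+q_i\le L(1+q_j)\qquad(2\le i\le j\le N).\tag{3.7}$$

*Case 1: $q_m\le4KL$.* By (3.7), $x_m\lesssim x_n$ for $n\le m$. The vector $x_m\pi(\operatorname{Bin}(m-1,1/3))$ vanishes beyond coordinate $m$, so it has the required properties.

*Case 2: $q_m>4KL$.* Put $\mu=q_m/(4KL)>1$. By (3.7), we have $q_i\lesssim\mu$ for $i\le m$, and
$$q_j\ge q_m/(2L)=2K\mu\qquad(j\ge m).$$
Thus $x_m\mu^{n-m}\lesssim x_n$ for all $1\le n\le N$. Take the vector $x_m\mu^{1-m}e^\mu\pi(\operatorname{Poi}(\mu))$. Its $n$th coordinate is $x_m\mu^{n-m}/(n-1)!$ for $n\le N$, as required. Its last coordinate is at most
$$x_m\mu^{N+1-m}e^\mu\lesssim x_N\mu e^\mu\lesssim x_{N-1}q_N^2e^{q_N/(2K)}\lesssim x_{N-1}(e^{q_N/K}-e)\le y.$$
The last two steps use $q_N\ge2K$ and (3.6). ∎

The constant $M$ depends on the depth, so Theorem 3.5 does not tell us how concentrated the energy can be when $N$ is large. A binomial block centred at depth $N$, with $p\le1/3$, has width of order $\sqrt N$. To do better, we weight each term of a Riesz product according to its number of cosine factors. The weighted product may take negative values, and we have to show that these are negligible.

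This construction was suggested by an analogy with quantum optics. There, ordinary squeezed states with mean photon number $N$ reach a standard deviation of order $N^{1/3}$; see [8].

Fix $\delta\in(0,1/18)$, and put
$$n=9N,\qquad L=N^{1/3+2\delta},\qquad T=N^\delta,\qquad\varphi(j)=e^{-(j-N)^2/(2L^2)}.$$
Give $\mathbb T^k=(\mathbb R/2\pi\mathbb Z)^k$ its normalized measure. Define real functions $H_{k,j}$ on $\mathbb T^k$ by
$$H_{0,j}=\varphi(j),\qquad H_{k,j}=H_{k-1,j}+\tfrac12\cos\theta_k\,H_{k-1,j+1}.\tag{3.8}$$

**Lemma 3.6.** *There are numbers $\eta_N>0$, decaying faster than every power of $N$, such that $\|H_{k,j}^-\|_{L^2(\mathbb T^k)}\le\eta_N(9/8)^{k/2}$ for $0\le k\le n$ and $j\in\mathbb Z$.*

*Proof.* We may assume that $N$ is large. Let $R(\zeta)=\prod_{\ell=1}^k(1+\frac12e^\zeta\cos\theta_\ell)$. By induction on $k$,
$$H_{k,j}=\frac1{\sqrt{2\pi}}\int_{\mathbb R}e^{-y^2/2+i(j-N)y/L}R(iy/L)\,dy.$$
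For real $y$, we have $\|R(iy/L)\|_{L^2(\mathbb T^k)}^2=(9/8)^k$. So the range $|y|>T$ contributes $O(e^{-T^2/2})(9/8)^{k/2}$ in $L^2$. Write the remaining part as $(2\pi)^{-1/2}R(0)I$. Here $R(0)>0$, and $I$ is real by symmetry.

Let $\mathbb P$ be the product measure on $\mathbb T^k$ with density $(8/9)^kR(0)^2$. It suffices to show that $\mathbb E[(I^-)^2]$ decays faster than every power of $N$, uniformly in $k$ and $j$.

For $|\zeta|\le1/4$, Taylor expansion gives
$$\log\frac{R(\zeta)}{R(0)}=J\zeta+\frac V2\zeta^2+O(N|\zeta|^3),\qquad V=\sum_{\ell=1}^k\frac{\frac12\cos\theta_\ell}{(1+\frac12\cos\theta_\ell)^2},\tag{3.9}$$
where $J$ is real. Under $\mathbb P$, the summands of $V$ are bounded and independent. They have mean zero, because the density cancels their denominators. The Azuma–Hoeffding inequality gives
$$\mathbb P(|V|>N^{2/3})\le2e^{-cN^{1/3}}.$$
By (3.9), we always have $|I|\le Ce^{CNT^2/L^2}=Ce^{CN^{1/3-2\delta}}$. Hence this event contributes negligibly.

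Suppose now that $|V|\le N^{2/3}$. By (3.9), the entire function $F(y)=e^{-iJy/L}R(iy/L)/R(0)$ equals $1+O(N^{-2\delta})$ on the disc $|y|\le2T$. In particular, $|F-1|\le1/2$ there. With $b=(j-N+J)/L\in\mathbb R$,
$$I=\int_{-T}^Te^{-y^2/2+iby}F(y)\,dy.$$
Let $s$ be the point of $[-T,T]$ closest to $b$, and shift the contour to $\operatorname{Im}y=s$. For $y=x+is'$ with $s'$ between $0$ and $s$,
$$|e^{-y^2/2+iby}|=e^{-x^2/2+s'^2/2-bs'}\le e^{-x^2/2-s'^2/2}.$$
The vertical sides therefore contribute $O(e^{-T^2/2})$. If $|b|>T$, so does the horizontal side. If $|b|\le T$, the horizontal side equals
$$e^{-b^2/2}\int_{-T}^Te^{-x^2/2}F(x+ib)\,dx,$$
which has positive real part. In both cases $I\ge-Ce^{-T^2/2}$. ∎

**Theorem 3.7.** *Assume (F), and suppose that some pair $\{\nu,-\nu\}$ is resolved. Let $0<\varepsilon<1/6$. For every sufficiently large $N$, there is $f\in L^2(\mathbb R^d)$ with $\|f\|_2=1$ and*
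$$A_N(f)\ge N^{-1/3-\varepsilon},\qquad\sum_{|m-N|\le N^{1/3+\varepsilon}}A_m(f)\ge1-\frac1N.$$

*Proof.* Take $\delta=\varepsilon/3$ and fix $N$. Choose $g\ge0$ of norm one with $W_1(g)$ very small. Then choose $\xi_1,\dots,\xi_n$ successively, far along the sequence $(t_m\nu)$. For $0\le j\le n-k$, set
$$h_{k,j}(x)=g(x)H_{k,j}(2\pi\xi_1\cdot x,\dots,2\pi\xi_k\cdot x).$$
We write $\approx$ for equalities whose errors these choices make arbitrarily small. Only finitely many such equalities occur.

Let $\Theta$ be continuous on $\mathbb T^k$. If $|\xi_1|$ and all ratios $|\xi_{i+1}|/|\xi_i|$ are large, then
$$\int g(x)^2\,\Theta(2\pi\xi_1\cdot x,\dots,2\pi\xi_k\cdot x)\,dx\approx\int_{\mathbb T^k}\Theta.$$
This follows from trigonometric approximation and the Riemann–Lebesgue lemma. Therefore
$$\|h_{k,j}^-\|_2\approx\|H_{k,j}^-\|_2,\qquad\|h_{n,0}\|_2^2\approx\|H_{n,0}\|_2^2=\sum_{m=0}^n\binom nm8^{-m}\varphi(m)^2.\tag{3.10}$$
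By (3.8) and Lemma 2.3, we also have, for $m\le n$,
$$A_m(h_{k,j})\approx A_m(h_{k-1,j})+\tfrac18A_{m-1}(|h_{k-1,j+1}|).\tag{3.11}$$

Define
$$\Gamma_k(m)=\sum_{j=0}^{n-k}\binom{n-k}j8^{-j}A_{m-j}(h_{k,j})\qquad(0\le m\le n).$$
Without the modulus in (3.11), Pascal's rule would give $\Gamma_k\approx\Gamma_{k-1}$. To account for the modulus, we use (1.3), the identity $\||h|-h\|_2=2\|h^-\|_2$, and the reverse triangle inequality in $\ell^2$. Up to an arbitrarily small error, they give
$$\|\Gamma_k^{1/2}-\Gamma_{k-1}^{1/2}\|_{\ell^2}^2\le4\sum_{j=0}^{n-k}\binom{n-k}j8^{-j-1}\|h_{k-1,j+1}^-\|_2^2.$$
By Lemma 3.6 and (3.10), we can thus make the left-hand side at most $\eta_N^2(9/8)^n$. Summing the distances over $k$ yields
$$\|\Gamma_n^{1/2}-\Gamma_0^{1/2}\|_{\ell^2}\le n\eta_N(9/8)^{n/2}.\tag{3.12}$$

Let $\beta(m)=\mathbb P(\operatorname{Bin}(9N,1/9)=m)$. Then $\Gamma_n(m)=A_m(h_{n,0})$ and $\Gamma_0(m)\approx(9/8)^n\beta(m)\varphi(m)^2$. The function $\beta$ is maximal at $N$. Hence $S=\sum_m\beta(m)\varphi(m)^2$ satisfies
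$$(n+1)^{-1}\le\beta(N)\le S\le CL\beta(N).$$

Put $f=h_{n,0}/\|h_{n,0}\|_2$. By (3.10) and (3.12), the vector $(A_m(f))_{0\le m\le n}$ differs from the probability vector $\beta\varphi^2/S$ by an error decaying faster than every power of $N$. The latter vector has mass at least $c/L$ at $N$. Its mass outside $|m-N|\le LT=N^{1/3+\varepsilon}$ is at most $(n+1)e^{-T^2}$. Both claims follow. ∎

## 4. Applications

### 4.1. Scattering with wave packets

Assumption (F) holds whenever the sets $\operatorname{supp}\widehat\psi$ have bounded overlap, the $\widehat\psi$ are $C^1$, and $\sup_\psi|\nabla\widehat\psi(\xi)|\to0$ as $|\xi|\to\infty$. Indeed, the sum in (F) then has boundedly many nonzero terms, and the mean value theorem applies to each.

**Corollary 4.1.** *Assume (B), and let $0<\beta<1$. Suppose that the $\widehat\psi$ are $C^1$, that their supports have bounded overlap, and that $|\nabla\widehat\psi(\xi)|\le C|\xi|^{-\beta}$. Suppose also that every $\xi\in\operatorname{supp}\widehat\psi$ satisfies*
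$$|\xi-\nu_\psi|\le C|\xi|^\beta\quad\text{if }d=1,\qquad\operatorname{dist}(\xi,\mathbb R\nu_\psi)\le C|\xi|^\beta\quad\text{if }d\ge2.$$
*Then the conclusions of Theorem 2.6 hold.*

*Proof.* We have just verified (F). Apply Proposition 2.7(i) if $d=1$, and Proposition 2.7(ii) if $d\ge2$. In the latter case, note that (B) implies $\xi\cdot\nu_\psi>0$ on $\operatorname{supp}\widehat\psi$. ∎

Here $\beta$ is the transverse exponent of the wave packet coverings in [7]. The value $\beta=1/2$ covers smooth one-sided filters of curvelet, shearlet and wave atom type. The radial length of the filters may be as large as for wavelets when $d\ge2$.

For isotropic filters with monotone bandwidth, we obtain a complete classification.

**Corollary 4.2.** *Assume (B) and $\widehat\chi\in C_c^\infty$. Let $b:(0,\infty)\to(0,\infty)$ be nondecreasing with $b(t)\le t$, and put $b_\psi=b(|\nu_\psi|)$. Suppose that the balls $B_{b_\psi}(\nu_\psi)$ have bounded overlap and that*
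$$\widehat\psi(\xi)=m_\psi\big((\xi-\nu_\psi)/b_\psi\big),$$
*where the $m_\psi\in C_c^\infty(B_1(0))$ have uniformly bounded derivatives of each order.*

a) *If $b$ is bounded, then $W_N(f)\le C\alpha^{2N}\|f\|_2^2$ for all $f$ and $N$.*

b) *If $b$ is unbounded and $\liminf_{t\to\infty}b(t)/t=0$, then the conclusions of Theorem 2.6 hold.*

c) *If $\liminf_{t\to\infty}b(t)/t>0$, then (3.4) and (3.5) hold.*

*In particular, all null-sequences satisfying (2.6) are energy remainders if and only if we are in case b).*

*Proof.* Part a) is the bounded-bandwidth phenomenon of [4, 5]. It follows from (1.2), (1.5) and $\|\nabla|f*\psi|\|_2\le2\pi b_\psi\|f*\psi\|_2$.

In case b), (1.4) gives $|\nabla\widehat\psi(\xi)|\le C/b((1-\alpha)|\xi|)$, so (F) holds. It also gives $D(t)\le2b(2t)$, so Proposition 2.7(i) applies.

In case c), $b_\psi$ is comparable to $|\nu_\psi|$. By bounded overlap and a volume comparison, each interval $[t,2t]$ contains boundedly many of the numbers $|\nu_\psi|$, counted with multiplicity. Thus (W) holds with these numbers as scales.

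Finally, a) excludes $E_N=1/N$. Part c) excludes sequences whose second decrement is sufficiently large compared with the first and third. ∎

### 4.2. Scattering with wavelets

Consider a wavelet-generated filter bank as in [5, Section 4.2]. Its high-pass filters are $a^{dj}\psi(a^jM^{-1}\cdot)$, where $a>1$, $j>-J$, and $M$ belongs to a finite subgroup $G$ of the orthogonal group.

**Corollary 4.3.** *Suppose that $|\chi(x)|\le C(1+|x|)^{-d-1}$ and $(1+|x|)^{d+2}(|\psi|+|\nabla\psi|)\in L^1(\mathbb R^d)$. Then Theorem 3.4 applies. If $\widehat\psi$ is also supported in a half-space $\{\xi\cdot v\ge0\}$, then Theorems 3.5 and 3.7 apply as well.*

*Proof.* Assumption (W) follows by scaling. For the second claim, choose $\nu$ with $\nu\cdot Mv\ne0$ for all $M\in G$. For large $t$, each rotated half-space misses one of the balls $B_m(\pm t\nu)$. So $\{\nu,-\nu\}$ is resolved. ∎

For these wavelets, even $W_N(f)/E_N\to1$ can be impossible. Suppose that, along a subsequence, $E_{N+1}\le E_N/2$ and $E_{N-1}/E_N\to1$. Along this subsequence, such a signal would have $A_{N-1}=o(E_N)$, $A_{N+1}=O(E_N)$ and $A_N\ge(\frac12-o(1))E_N$. This contradicts (3.4).

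Completely monotone sequences, on the other hand, can be matched up to an exponentially small error.

**Corollary 4.4.** *Assume (W) and (B). Let $\mu$ be a finite positive measure on $[0,1)$, let $\rho\in(\alpha^2,1)$, and let $\varepsilon>0$. There is $f\in L^2(\mathbb R^d)$ with*
$$\Big|W_N(f)-\int q^{N-1}\,d\mu(q)\Big|\le\varepsilon\rho^N\qquad(N\in\mathbb N).$$
*For example, some signal has $W_N(f)=1/N+O(\rho^N)$.*

*Proof.* Two points of the same set $\operatorname{supp}\widehat\psi$ satisfy $|\xi-\xi'|\le\alpha(|\xi|+|\xi'|)$. So every pair $\{\nu,-\nu\}$ is resolved, and $p=1/3$ is available. With $\theta=3q/(1+2q)$, we have
$$\sum_{k\ge0}(1-\theta)\theta^k\Big(\frac{2+z}3\Big)^k=\frac{1-q}{1-qz}.$$
Thus the summable weights $s_k=\int(1-\theta)\theta^k\,d\mu(q)$ satisfy
$$\sum_{k\ge0}s_k\,\mathbb P(1+\operatorname{Bin}(k,1/3)\ge N)=\int q^{N-1}\,d\mu(q).$$
Apply Lemma 2.5 with $u=0$ and a sufficiently small tolerance. ∎

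## 5. Concluding remarks

A natural way to choose the depth of a network is to stop once a layer outputs little energy. For wavelets, (3.5) gives this rule a partial justification that needs no smoothness of the input. If $\|f\|_2=1$, $N\ge1$ and $A_N(f)\le\varepsilon\le1/2$, then $A_{N+1}(f)\le C\varepsilon\log(1/\varepsilon)$. For the filters of Corollary 4.1, no such guarantee exists. By Lemma 2.5, any number of almost empty layers can be followed by one that outputs almost everything. Our signals use widely separated frequencies, so this warning concerns guarantees that are meant to hold independently of the resolution.

Three questions remain open. We do not know how far condition (2.6) can be weakened; it is needed here to absorb the exponentially small tails of our blocks. The characterization for wavelets is not uniform in the depth. Finally, for analytic wavelets and large $N$, Theorems 3.4 and 3.7 give only
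$$N^{-1/3-\varepsilon}\le\sup_{\|f\|_2=1}A_N(f)\le1-c.$$
We do not know whether this supremum tends to zero.
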